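# Nearly Tight Asymptotic Evaluation Bounds for Continuous Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many evaluations of $F$ a deterministic method needs to bring the residual $\operatorname{dist}(0,F(u)+N_\Omega(u))$ of a monotone variational inequality in $\mathbb R^n$ down to $\varepsilon$. The mapping is continuous and bounded by 1 on a known compact convex set of diameter at most 1, and it varies by at most $\varepsilon/10$ over distances up to $\delta$. Cutting-plane methods use $O(n\log(1/\delta))$ evaluations as $\delta\to0$. We prove that, for fixed $n$ and fixed $n^{-1/2}\le\varepsilon\le1/50$, the best possible coefficient of $\log(1/\delta)$ is $\sqrt n/\varepsilon$, up to powers of $\log n$. The upper bound counts only evaluations and has a non-explicit additive term depending on $n$ and $\varepsilon$. The lower bound holds for gradients of convex functions on boxes whose side lengths depend on $\delta$.

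**Key words:** Variational inequality problems, continuous monotone mappings, oracle complexity, lower bounds, Gaussian width.

## 1 Introduction

Let $\Omega\subset\mathbb R^n$ be nonempty, compact and convex, and let $F:\Omega\to\mathbb R^n$ be continuous and monotone. The problem VIP$(F,\Omega)$ asks for $u^*\in\Omega$ with

$$\langle F(u^*),v-u^*\rangle\ge0\qquad\forall v\in\Omega. \tag{1}$$

Korpelevich's method [10] solves (1) when $F$ is Lipschitz continuous. A line search removes that requirement, as in Iusem and Svaiter [8] and in the self-adaptive methods of Han and Lo [6] and He, Zhang and Han [7].

The analysis in [7, (13)] asserts that continuity alone keeps the line search parameter $\alpha_k$ away from zero. This is not so. Take $\Omega=[-1,1]$, $F(u)=\operatorname{sgn}(u)|u|^{1/2}$, $u_0=1$ and $\gamma=1$. The iteration of [7] becomes $u_{k+1}=u_k-\alpha_k\beta_k\sqrt{u_k}$, where the accepted $\alpha_k$ is at most $\beta_k$. Its line search forces $u_{k+1}>0$. Hence $(\alpha_k\beta_k)^2<u_k-u_{k+1}$, and $\alpha_k\to0$.

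This example does not contradict convergence. It does show that the scale on which $F$ is continuous affects the method, and we ask how small that effect can be made by any method.

Since the parameter $\beta$ may tend to zero, the usual residual $e(u,\beta)=u-P_\Omega[u-\beta F(u)]$ has to be divided by $\beta$. We measure accuracy by

$$\operatorname{res}(u)=\sup_{\beta>0}\frac{\|e(u,\beta)\|}{\beta}=\operatorname{dist}\big(0,F(u)+N_\Omega(u)\big),$$

where $N_\Omega$ is the normal cone. After scaling, $\operatorname{diam}\Omega\le1$ and $\|F\|\le1$. For every $\varepsilon>0$, continuity provides a $\delta>0$ such that

$$\|F(u)-F(v)\|\le\varepsilon/10\quad\text{whenever } u,v\in\Omega,\ \|u-v\|\le\delta. \tag{2}$$

Let $N(n,\varepsilon,\delta)$ be the least number of evaluations of $F$ with which a deterministic method, knowing $\Omega,\varepsilon,\delta$, can guarantee $\operatorname{res}(u)\le\varepsilon$ on all such problems. Under mere continuity $\delta$ can be arbitrarily small compared with $\varepsilon$. We therefore fix $n$ and $\varepsilon$ and let $\delta\to0$.

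The best bound we know of in this regime is $O(n\log(1/(\varepsilon\delta)))$. It follows by applying the center-of-gravity method with accuracy certificates [14] to a regularized problem. The factor $n$ is necessary for locating a solution, or reducing a gap function, to high precision [15]. For the residual, the classical max-norm example gives only a coefficient of order $\min\{n,\varepsilon^{-2}\}$. For fixed $\varepsilon$, this leaves the whole range between a constant and $n$ open.

Dimension-free residual bounds are available for Lipschitz mappings [4, 22] and Hölder mappings [23]. Recursive regularization [1] brings in higher powers of the logarithm. Related questions about small subgradients are studied in [3, 9].

We prove that, for $n\ge2$ and $0<\varepsilon\le1/50$,

$$\frac{\min\{n,\sqrt n/\varepsilon\}}{80\log(100n)}\le\liminf_{\delta\to0}\frac{N(n,\varepsilon,\delta)}{\log(1/\delta)}\le\limsup_{\delta\to0}\frac{N(n,\varepsilon,\delta)}{\log(1/\delta)}\le C(\log n)^2\,\frac{\sqrt n}{\varepsilon}, \tag{3}$$

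where $C$ is an absolute constant. Together with the cutting-plane bound, this determines the coefficient as $\min\{n,\sqrt n/\varepsilon\}$ up to powers of $\log n$. For fixed $\varepsilon$, the factor $n$ can thus be reduced to about $\sqrt n$, and no further.

Several ideas in the proofs have earlier sources. Intrinsic volumes serve as a search potential in [11]. Gaussian vectors are used to reach low-dimensional faces in [5, 20], and the $\ell$-position is used to pass from sections to Gaussian averages in [2]. Rogers [19] derived volume bounds from the distances of faces. Our lower bound chains together copies of the max-norm example of [15].

Section 2 collects the tools. Section 3 gives the method and the upper bound, Section 4 gives the example behind the lower bound, and Section 5 concludes.

## 2 Preliminaries

We write $B$ for the Euclidean unit ball, $G$ for a standard Gaussian vector, and $G_E$ for its projection onto a subspace $E$. The support function of $S$ is $h_S$. For a symmetric convex body $W$ with gauge $\|\cdot\|_W$ and polar $W^\circ$, put

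$$\ell(W)=\mathbb E\|G\|_W=\mathbb E\,h_{W^\circ}(G).$$

In Sections 2 and 3 we assume that:

(a) $\Omega\subset\mathbb R^d$ is nonempty, compact and convex;

(b) $F$ is continuous and monotone on $\Omega$, and $\|F\|\le1$ there.

Set $T=F+N_\Omega$, with empty values outside $\Omega$. This operator is maximal monotone and has a zero. We write $J_A=(I+A)^{-1}$.

**Lemma 2.1.** (See [18, Chapter 12].)

1. *An operator $A$ is maximal monotone if and only if $J_A$ is everywhere defined and firmly nonexpansive. Its graph is then closed and its values are convex.*
2. *For maximal monotone operators, convergence of the graphs is equivalent to pointwise convergence of the resolvents.*
3. *For $\lambda>0$, $z\in\mathbb R^d$ and $u\in\Omega$,*

$$\|z-J_{\lambda T}z\|\le\|z-u\|+\lambda\operatorname{res}(u). \tag{4}$$

**Lemma 2.2.**

1. ([13, 21]) *For nonempty compact convex $S\subset\mathbb R^d$, the Wills functional*
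$$\Psi(S)=(2\pi)^{-d/2}\int e^{-\operatorname{dist}(y,S)^2/2}\,dy$$
*satisfies $1\le\Psi(S)\le\exp(\mathbb E\,h_S(G))$.*
2. ([12]) *A real log-concave random variable is at least its mean with probability at least $1/e$.*
3. (Lewis, Figiel–Tomczak-Jaegermann and Pisier; see [16, Chapters 2–3].) *For each symmetric convex body $K\subset\mathbb R^m$ there is a symmetric positive definite matrix $H$ such that*
$$\mathbb E\|HG\|_K\cdot\mathbb E\,h_K(H^{-1}G)\le C_0m\log(2m),$$
*where $C_0$ is absolute.*

**Lemma 2.3.** *For any $z$ and any $\lambda,\eta>0$, a point within $\eta\lambda$ of $J_{\lambda T}z$ can be computed with $\lceil4/\eta^2\rceil$ evaluations.*

*Proof.* Choose $u_1\in\Omega$ and set $u_{t+1}=P_\Omega[u_t-(u_t-z+\lambda F(u_t))/t]$. The point $y=J_{\lambda T}z$ is fixed by each of these maps. Nonexpansiveness of $P_\Omega$ and (b) give

$$t^2\|u_{t+1}-y\|^2\le(t-1)^2\|u_t-y\|^2+4\lambda^2.$$

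Hence $\|u_{t+1}-y\|\le2\lambda/\sqrt t$. □

**Lemma 2.4.** *Assume (2). Let $a,\hat u\in\Omega$ satisfy $\|a-\hat u\|\le\delta$ and $\operatorname{res}(\hat u)\le\varepsilon/10$. Then $\bar u=P_\Omega[a-\beta F(a)]$, with $\beta=10\delta/\varepsilon$, satisfies $\operatorname{res}(\bar u)\le\varepsilon$.*

*Proof.* Take $g\in T(\hat u)$ with $\|g\|\le\varepsilon/10$. Since $\hat u=P_\Omega[\hat u-\beta F(\hat u)+\beta g]$, we get $\|\bar u-\hat u\|\le3\delta$, so $\|\bar u-a\|\le4\delta$. The vector $(a-\bar u)/\beta+F(\bar u)-F(a)$ lies in $T(\bar u)$ and has norm at most $0.8\varepsilon$. □

## 3 The algorithm and complexity analysis

Fix $n\ge2$ and $\tau\in(0,1]$. In this section a *constant* may depend on $n$ and $\tau$, but not on $F$, $\Omega$ or $\delta$. We define the method by induction on the dimension $d\le n$. For $d=0$ it returns the only point of $\Omega$.

At each scale, the method either approaches a solution quickly or removes some number $k$ of dimensions. A removal adds at most $\tau^2k$ to the squared residual. The following definitions describe the two cases.

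We call $T$ *$(W,\rho)$-sharp at* $x\in\Omega$ if

$$\langle g,u-x\rangle\ge h_W(u-x)-\rho(1+\|g\|)\qquad\forall (u,g)\in\operatorname{gph}T. \tag{5}$$

A *pattern* is a finite set $\Gamma\subset\mathbb R^d\times\mathbb R^d$ of one of two types.

* **Type I** consists of the pairs $(0,w)$, where $w$ runs over the vertices of $2W$, and $W$ is a symmetric polytope with nonempty interior.
* **Type II** is given by a subspace $L$ of codimension $k\ge1$, a vector $v\perp L$ with $\|v\|^2<\tau^2k$, and a number $\omega>0$. It consists of the pairs $(\pm y,v)$ and $(0,v\pm\omega z)$, where $y$ and $z$ run over orthonormal bases of $L^\perp$ and $L$.

Lemma 3.2 assigns a tolerance $\theta>0$ to each pattern. An operator *fits $\Gamma$ at* $(b,\rho)$ if, for each $(y,w)\in\Gamma$, it has a graph point $(u,g)$ with

$$\|u-b-\rho y\|<\theta\rho,\qquad\|g-w\|<\theta.$$

**Algorithm 3.1.** A localization method with dimension reduction.

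*Input:* $\delta>0$, $a\in\Omega$ and $r>0$ such that a solution lies within $r$ of $a$.

STEP0. Take the finite list and the number $\zeta$ of Lemma 3.4. Let $W_1,\dots,W_M$ be the polytopes of its type I patterns. Choose $\kappa\in(0,1]$ with $\kappa B\subset W_i\subset\kappa^{-1}B$ for all $i$. Put $\xi=\min\{\kappa/2,\zeta/4,\tau\}$. Choose $0<q\le\kappa^2/48$ with $\log_2(1/q)\ge\lceil64/\xi^2\rceil$. Set $i:=1$.

STEP1. If $r\le\delta$, return $a$. If $i>M$, go to STEP3. Otherwise set $a':=a$ and $t:=5r/\kappa^2$. While $t\ge8q^2r$, replace $a'$ by the output of Lemma 3.1 for $(W_i,a',t)$, and halve $t$.

STEP2. With $\lambda=qr/\xi$, compute $z$ within $qr/4$ of $J_{\lambda T}a'$. If $\|z-a'\|\le qr/2$, set $(a,r):=(a',qr)$. Otherwise set $i:=i+1$. Go to STEP1.

STEP3. With $\bar r=q^2r$ and $\lambda=r/\xi$, compute $\bar a$ within $\zeta\bar r/4$ of $J_{\lambda T}a$. Apply Lemma 3.4 at $(\bar a,\bar r)$ to obtain a pattern that $T$ fits at some $(b,\rho)$. We shall see that it is of type II.

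STEP4. Put $\Omega'=\Omega\cap(b+L)$ and $F'=P_LF$. Run the method in dimension $\dim L$ on VIP$(F',\Omega')$, with the same $\delta$, center $P_{\Omega'}[b]$ and radius $2\sigma\rho$. Here $\sigma$ comes from Lemma 3.2. Return the output.

**Remark 3.1.** The data of STEP0 are constants obtained by compactness. Only evaluations of $F$ are counted, and computations with the known set $\Omega$ are free.

The first lemma shows that the cost of approaching a sharp point is governed by $\ell(W)$ instead of the dimension.

**Lemma 3.1.** *Given a symmetric convex body $W$, $a\in\Omega$ and $t>0$, at most $100\ell(W)+1$ evaluations produce $a^+\in\Omega$ with $h_W(a^+-a)\le t$ and the following property. If $T$ is $(W,\rho)$-sharp at $x$, $h_W(x-a)\le t$ and $\rho\le t/8$, then $h_W(a^+-x)\le t/2$.*

*Proof.* Rescale lengths so that $t=20$, and let $S_1=\Omega\cap(a+20W^\circ)$. Given $S_i\ne\emptyset$, let $Y$ have density proportional to $e^{-\phi}$, where $\phi=\frac12\operatorname{dist}(\cdot,S_i)^2$. The gradient $\nabla\phi=I-P_{S_i}$ is nonexpansive. Integration by parts gives

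$$\mathbb E\nabla\phi(Y)=0,\qquad\mathbb E\langle g,\nabla\phi(Y)\rangle^2=\mathbb E\langle g,\nabla^2\phi(Y)g\rangle\le\|g\|^2.$$

In particular $u_i:=\mathbb EY=\mathbb EP_{S_i}Y$ belongs to $S_i$. Evaluate $g_i=F(u_i)$ and put

$$S_{i+1}=\{y\in S_i:\langle g_i,u_i-y\rangle\ge5\}.$$

Suppose $S_{i+1}\ne\emptyset$. By Lemma 2.2(2) and Chebyshev's inequality, the inequalities $\langle g_i,Y-u_i\rangle\ge0$ and $\langle g_i,Y-P_{S_i}Y\rangle\le3$ hold together with probability at least $1/e-1/9>1/4$. On this event $\operatorname{dist}(P_{S_i}Y,S_{i+1})\ge2$. We always have

$$\operatorname{dist}(Y,S_{i+1})^2\ge\operatorname{dist}(Y,S_i)^2+\operatorname{dist}(P_{S_i}Y,S_{i+1})^2.$$

Therefore $\Psi(S_{i+1})/\Psi(S_i)\le1-(1-e^{-2})/4<e^{-1/5}$. Since $\Psi(S_1)\le e^{20\ell(W)}$, the set becomes empty after at most $100\ell(W)+1$ evaluations.

At that time $\min_i\langle g_i,u_i-y\rangle<5$ for every $y\in S_1$. By the minimax theorem there are convex weights $p_i$ with $\sum p_i\langle g_i,u_i-y\rangle\le5$ on $S_1$. Put $a^+=\sum p_iu_i\in S_1$. Under the stated hypotheses $x\in S_1$, and (5) gives $h_W(a^+-x)\le5+2\rho\le10$. □

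In the next lemma, $D\ge1$ is an upper bound for the constants $D_{d'}$, $d'<d$, of Theorem 3.5. These are available by induction.

**Lemma 3.2.** *For each pattern, $\theta$ can be chosen so that the following holds whenever $T$ fits it at $(b,\rho)$.*

1. *For type I, $T$ is $(W,\rho)$-sharp at some point.*
2. *For type II, $\Omega'=\Omega\cap(b+L)$ is nonempty, and all solutions of VIP$(P_LF,\Omega')$ lie within $\sigma\rho$ of $b$. Here $\sigma>0$ depends only on the pattern, $D$, $n$ and $\tau$. If $\operatorname{res}'$ is the residual of this restricted problem, then*

$$\operatorname{res}(u)^2\le\operatorname{res}'(u)^2+\tau^2k \tag{6}$$

*for every $u\in\Omega'$ with $\|u-b\|\le3D\sigma\rho$ and $\operatorname{res}'(u)\le\tau\sqrt n$.*

*Proof.* (1) Let $(u_w,g_w)$ be the graph point associated with a vertex $w$ of $2W$, and let $x$ be one of the $u_w$. For $(u,g)\in\operatorname{gph}T$, monotonicity gives

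$$\langle g,u-x\rangle\ge\langle w,u-x\rangle-\theta\|u-x\|-2\theta\rho(\|g\|+\|w\|+\theta).$$

Maximize over $w$. For small $\theta$ we have $\theta B\subset W$, and (5) follows.

(2) Translate and rescale so that $b=0$ and $\rho=1$. The set $\Omega$ contains points within $\theta$ of $\pm y$ for each basis vector $y$ of $L^\perp$. For small $\theta$, the origin is therefore interior to $P_{L^\perp}\Omega$ in $L^\perp$. Hence $L$ meets $\operatorname{ri}\Omega$, and $N_{\Omega\cap L}=N_\Omega+L^\perp$ by [17, Theorem 6.6 and Corollary 23.8.1]. The operator of the restricted problem is thus $P_LT$.

For $u\in\Omega'$ and $g\in T(u)$, write $g=g'+v+g''$ with $g'\in L$ and $g''\in L^\perp$. For each pair $(y,v+w)$ of the pattern, monotonicity gives

$$\langle g',u\rangle-\langle w,u\rangle-\langle g'',y\rangle\ge-\theta\big(\|g-v-w\|+\|u-y\|+\theta\big).$$

Maximize $\langle w,u\rangle$ and $\langle g'',y\rangle$ over the pattern. For small $\theta$ the error terms in $\|u\|$ and $\|g''\|$ can be absorbed, so

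$$\|u\|+\|g''\|\le C_1\big(\|g'\|\,\|u\|+\theta(1+\|g'\|)\big),$$

with $C_1$ independent of $\theta$. At a restricted solution we may take $g'=0$, which proves the localization claim with $\sigma=C_1\theta$.

If $\|u\|\le3D\sigma$ and $\|g'\|=\operatorname{res}'(u)\le\tau\sqrt n$, the same inequality gives $\|g''\|=O(\theta)$. Since $\|v\|^2<\tau^2k$, a small enough $\theta$ ensures $\|v+g''\|^2\le\tau^2k$. This is (6). □

The exponent in (3) comes from the following geometric alternative. For a closed convex set $V$ and $v\in V$, let

$$L(v)=\{y:v\pm ty\in V\text{ for some }t>0\},\qquad k(v)=d-\dim L(v).$$

Thus $L(v)$ is the direction space of the smallest face of $V$ containing $v$.

**Lemma 3.3.** *Let $V\subset\mathbb R^d$ be closed and convex, with $0\in V$. At least one of the following holds.*

1. *$V\supset2W$ for a symmetric polytope $W$ with nonempty interior and $\ell(W)\le\bar\ell:=C_2(\log n)^2/\tau$, where $C_2$ is absolute.*
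2. *Some $v\in V$ satisfies $v\perp L(v)$ and $\|v\|^2<\tau^2k(v)$.*

*Proof.* By scaling we may take $\tau=1$. Suppose first that $\|v\|^2<k(v)$ for some $v\in V$, and choose such a $v$ with $k(v)$ maximal. Let $v'$ be the point of least norm in the smallest face containing $v$. Then $\|v'\|\le\|v\|$ and $L(v')\subset L(v)$. Maximality gives $L(v')=L(v)$, so $v'$ is relatively interior to this face. Hence $v'\perp L(v')$, and (2) holds.

Suppose now that $k(v)\le\|v\|^2$ for all $v\in V$. Then $0\in\operatorname{int}V$, and $K=V\cap(-V)\cap\sqrt d\,B$ is a symmetric convex body. We claim that every subspace $E$, of dimension $m$, satisfies

$$\mathbb E\,h_{K\cap E}(G_E)\ge m/4. \tag{7}$$

The smallest face of $K\cap E$ containing a point $v$ has dimension at least $m-2\|v\|^2$. This is trivial if $\|v\|=\sqrt d$. Otherwise its direction space contains $E\cap L(v)\cap L(-v)$.

Let $\Pi:E\to K\cap E$ be the projection. If $\Pi z=v$ and $y$ is a direction of that face, then $\Pi(z+ty)=v+ty$ for small $|t|$. As $\Pi$ is monotone and Lipschitz, $\operatorname{tr}D\Pi(z)\ge m-2\|\Pi z\|^2$ almost everywhere.

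Put $Z=\Pi(G_E/2)$, so that $\mathbb E\|Z\|^2\le m/4$. Gaussian integration by parts gives

$$\mathbb E\langle Z,G_E\rangle=\tfrac12\mathbb E\operatorname{tr}D\Pi(G_E/2)\ge m/4,$$

which proves (7).

Apply Lemma 2.2(3) to $K\cap E$, and scale $H$ so that its $\lceil m/2\rceil$-th largest eigenvalue is 1. Let $E_+$ and $E_-$ be spanned by the eigenvectors with eigenvalues at least 1 and at most 1, respectively. Both have dimension at least $m/2$. The expectation of a convex function of a centered Gaussian vector increases with its covariance. Hence (7) gives

$$\mathbb E\,h_{K\cap E}(H^{-1}G_E)\ge\mathbb E\,h_{K\cap E_-}(G_{E_-})\ge m/8,$$

and so

$$\mathbb E\|G_{E_+}\|_K\le\mathbb E\|HG_E\|_K\le8C_0\log(2m).$$

Start with $E=\mathbb R^d$, and repeat the argument on the orthogonal complement of $E_+$ in $E$. At most $1+\log_2d$ steps exhaust the space. By the triangle inequality, $\ell(K)=O((\log n)^2)$. Finally choose a symmetric polytope $W$ with $K/4\subset W\subset K/2$. □

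**Lemma 3.4.** *There are a constant $\zeta>0$ and a finite list of triples $(\Gamma,b,\rho)$, independent of $F$ and $\Omega$, with the following properties.*

* *Every type I triple has $\rho=1$ and $\ell(W)\le\bar\ell$.*
* *Given $a$ and $r$, suppose that some $(u,g)\in\operatorname{gph}T$ satisfies $2\|u-a\|/r+\|g\|\le\zeta$. Then a constant number of evaluations identifies a triple for which $T$ fits $\Gamma$ at $(a+rb,r\rho)$.*

*Proof.* Give the maximal monotone operators the metrizable topology of locally uniform convergence of resolvents. By the Arzelà–Ascoli theorem and Lemma 2.1(1), every sequence with $J_A0$ bounded has a convergent subsequence. In particular, $\mathcal M=\{A:0\in A(0)\}$ is compact.

We first show that each $A\in\mathcal M$ fits a pattern. Apply Lemma 3.3 to $V=A(0)$. In case (1), $A$ fits a type I pattern at $(0,1)$.

For case (2) we use the following fact. If $A'$ is maximal monotone and $A'(x)\ne\emptyset$, then

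$$A'(x+\rho\,\cdot)\longrightarrow\partial h_{A'(x)}\qquad(\rho\downarrow0). \tag{8}$$

To see this, fix $z$ and let $y_\rho$ be the resolvent of the left side at $z$. Monotonicity gives $\langle z-y_\rho-w,y_\rho\rangle\ge0$ for all $w\in A'(x)$, so $y_\rho$ is bounded. Any cluster point $y$ satisfies the same inequalities, and $z-y\in A'(x)$ because the graph is closed. Thus $y=z-P_{A'(x)}z$, which is the resolvent of the right side.

Let $\mathcal C$ be the closure of the set of operators $A(b+\rho\,\cdot)$. By Lemma 2.1(2), $\mathcal C$ is invariant under these changes of variable. It is therefore closed under the operation (8), and it contains $\partial h_V$.

Let $v$ be the point in case (2). If $v\notin\operatorname{ri}V$, take a supporting hyperplane at $v$ that does not contain $V$, with outer normal $y$. Then $V_1=\partial h_V(y)$ is a face of lower dimension containing $v$, and $\partial h_{V_1}\in\mathcal C$. Repeating this, we get $\partial h_Q\in\mathcal C$ for the smallest face $Q$ containing $v$.

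For small $\omega$, the graph of $\partial h_Q$ contains the type II pattern given by $L(v)$, $v$ and $\omega$. By convergence of graphs, $A$ fits this pattern at some $(b,\rho)$.

Now let $(u_i,g_i)$ be the graph points that witness the fit for $A$, and put $z_i=u_i+g_i$. There is $\eta_A>0$ such that every $A'$ with $\max_i\|J_{A'}z_i-u_i\|<3\eta_A$ fits the same pattern at the same place. The open sets

$$\{A':\max_i\|J_{A'}z_i-u_i\|<\eta_A\}$$

cover $\mathcal M$. A finite subcover gives the list. For some $\zeta>0$, its union contains every $A'$ with $\|J_{A'}0\|\le\zeta$. Otherwise a sequence outside the union would converge to a point of $\mathcal M$.

The hypothesis of the lemma implies $\|J_{A'}0\|\le\zeta$ for $A'=T(a+r\,\cdot)$. Since $J_{A'}z=(J_{rT}(a+rz)-a)/r$, Lemma 2.3 evaluates all the finitely many $J_{A'}z_i$ to accuracy $\min\eta_A$ at constant cost. Some member of the subcover has all computed deviations below $2\eta_A$, and any such member gives a fit. □

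**Theorem 3.5.** *For each $d\le n$ there is a constant $D_d$ with the following property. Under (a) and (b), Algorithm 3.1 with input $(\delta,a_0,r_0)$ uses at most*

$$(300\bar\ell+4)\max\{0,\log_2(r_0/\delta)\}+D_d$$

*evaluations. It returns a point of $\Omega$ within $\delta$ of some $\hat u\in\Omega$ with $\operatorname{res}(\hat u)\le\tau\sqrt d$ and $\|\hat u-a_0\|\le D_dr_0$.*

*Proof.* The case $d=0$ is trivial, so let $d\ge1$. Call $(a,r)$ *admissible* if a point of residual at most $\xi$ lies within $r$ of $a$. The input is admissible. If STEP2 accepts, then $J_{\lambda T}a'$ lies within $3qr/4$ of $a'$ and has residual at most $\xi$. So admissibility is preserved, and a point returned in STEP1 lies within $\delta$ of a point of residual at most $\tau$.

We claim that STEP2 accepts whenever $T$ is $(W_i,q^2r)$-sharp at some $x$. By (5) and $\xi\le\kappa/2$, every point of residual at most $\xi$ then lies within $4q^2r/\kappa$ of $x$. Admissibility gives $h_{W_i}(x-a)\le5r/\kappa^2$, and repeated use of Lemma 3.1 gives $\|a'-x\|\le8q^2r/\kappa$. Thus a solution lies within $12q^2r/\kappa\le qr/4$ of $a'$. By (4), the test is passed.

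Suppose STEP3 is reached. Every $W_i$ has been rejected at a radius at least the current $r$. Hence $T$ is not $(W_i,\bar r)$-sharp at any point, for any $i$. By (4) and admissibility, the point $J_{\lambda T}a$ in STEP3 has residual at most $2\xi\le\zeta/2$. So Lemma 3.4 applies at $(\bar a,\bar r)$, and Lemma 3.2(1) excludes a pattern of type I.

By Lemma 3.2(2), the recursive call has a valid input. By induction its output lies within $\delta$ of some $\hat u\in\Omega'$ with

$$\operatorname{res}'(\hat u)^2\le\tau^2(d-k),\qquad\|\hat u-b\|\le\sigma\rho+2D\sigma\rho\le3D\sigma\rho.$$

Now (6) gives $\operatorname{res}(\hat u)^2\le\tau^2d$.

An accepted pass through STEP1 and STEP2 moves $a$ by at most $10r/\kappa^3$, and these distances decrease geometrically. The displacements in STEP3 and STEP4 are at most a constant times $r$, because the list is finite. This bounds $\|\hat u-a_0\|$ by a constant times $r_0$.

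Each pass applies Lemma 3.1 at most $\log_2(2/(\kappa q)^2)\le3\log_2(1/q)$ times. Its test costs $\lceil64/\xi^2\rceil\le\log_2(1/q)$ evaluations. The accepted passes therefore cost at most $(300\bar\ell+4)\log_2(r_0/r)$, where $r$ is the last radius. If any pass is made, then $r\ge q\delta$.

There are at most $M$ rejected passes, and STEP3 has constant cost. The recursive call starts with a radius at most a constant times $r$. Adding its cost proves the bound. □

**Theorem 3.6.** *There is an absolute constant $C$ such that, for $n\ge2$ and $\varepsilon,\delta\in(0,1)$,*

$$N(n,\varepsilon,\delta)\le C(\log n)^2\,\frac{\sqrt n}{\varepsilon}\,\log\frac1\delta+D(n,\varepsilon),$$

*where $D(n,\varepsilon)$ is finite and independent of $\delta$.*

*Proof.* Apply Theorem 3.5 with $d=n$, $\tau=\varepsilon/(10\sqrt n)$, any $a_0\in\Omega$ and $r_0=1$. Then apply Lemma 2.4. □

## 4 A Worst-Case Example

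The example has $p$ blocks, and each coordinate has a hidden center. An evaluation gives substantial information about only one center. A small residual requires that many centers be located accurately.

**Example 4.1.** Let $p,m\ge1$ be integers with $pm\le n$, and let $0<s\le(2\cdot10^5n)^{-2}$. Put

$$r_j=s^{j-1},\qquad\mu_j=2000\,r_{j+1},\qquad\lambda=r_{p+1}/n,\qquad\Omega=\prod_{j=1}^p[-r_j,r_j]^m.$$

Write vectors in blocks, $w=(w^1,\dots,w^p)$, and let $\pi_j$ set all blocks after the $j$-th to zero. For $1\le j\le p+1$, let

$$\mathcal W_j=\{w:\|w^i\|_1\le1\text{ for all }i,\ w^i=0\text{ for }i>j\}.$$

For a hidden center $c\in\frac12\Omega$, define

$$\phi_j(x,w)=\langle w,x-c\rangle+\sum_{i<j}\mu_i\big(\tfrac12-\|\pi_iw\|^2\big),$$

$$f_j(x)=\max_{w\in\mathcal W_j}\phi_j(x,w),\qquad f=\max_{1\le j\le p+1}f_j.$$

These functions of $x$ are convex, and each $f_j$ is $\sqrt p$-Lipschitz. Call $(k,w)$ *active at* $x$ if $w\in\mathcal W_k$ and $\phi_k(x,w)=f(x)$. Then $\partial f(x)$ is the convex hull of the active vectors $w$.

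The mapping of the example is the gradient of the Moreau envelope of $f$:

$$F_c(x)=\big(x-J_{\lambda\partial f}\,x\big)/\lambda.$$

**Lemma 4.1.** *Let $x\in2\Omega$ and $y=x-c$.*

1. *Let $w$ maximize $\phi_k(x,\cdot)$ on $\mathcal W_k$, and let $i\le\min\{k,p\}$. For each coordinate $l$ of block $i$ we have $w_ly_l\ge0$, and $w_l=0$ if $|y_l|<\|y^i\|_\infty-4\mu_i$. If $\|y^i\|_\infty>4\mu_i$, then $\|w^i\|_1=1$.*
2. *If $(k,w)$ is active, then $\|\pi_jw\|<1$ for $j<k$, and $\|w\|\le2$.*
3. *If $v\in\partial f(x)$ and $\|v\|\le1/25$, then $(p+1,v)$ is active.*

*Proof.* (1) The maximization separates over the blocks. Block $i$ maximizes $\langle w^i,y^i\rangle-\nu\|w^i\|^2$ over the $\ell_1$ ball, for some $0\le\nu\le2\mu_i$. A wrong sign can be flipped with a strict gain. Moving mass from coordinate $l$ to a coordinate of largest $|y_l|$ gains at rate at least $\|y^i\|_\infty-|y_l|-2\nu$. Adding unused mass there gains at rate at least $\|y^i\|_\infty-2\nu$. The three claims follow.

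(2) Let $j<k$. The linear and bonus terms with index $i>j$ contribute at most $\sum_{i>j}(2.5r_i+\mu_i/2)\le4r_{j+1}=\mu_j/500$. Hence

$$\phi_k(x,w)\le\phi_j(x,\pi_jw)+\mu_j\big(\tfrac12+\tfrac1{500}-\|\pi_jw\|^2\big). \tag{9}$$

For an active pair this gives $\|\pi_jw\|^2\le0.502$. Only one block of $w$ can be nonzero after block $k-1$, so $\|w\|\le2$.

(3) Write $v$ as a convex combination of active vectors. Let $(j,w_0)$ be a pair of smallest index in this combination, and suppose $j\le p$. Put $w=\frac{31}{32}v+\frac1{32}w_0$. By (9) and the concavity of $\phi_j(x,\cdot)$,

$$\phi_j(x,\pi_jw)\ge f(x)-\tfrac{31}{32}\mu_j\big(\tfrac12+\tfrac1{500}\big).$$

On the other hand,

$$f(x)\ge\phi_{j+1}(x,\pi_jw)=\phi_j(x,\pi_jw)+\mu_j\big(\tfrac12-\|\pi_jw\|^2\big).$$

Thus $\|w\|^2\ge1/64-1/500>1/81$. This gives $\|v\|>1/9-1/16>1/25$, a contradiction. All pairs in the combination therefore have index $p+1$, and concavity shows that $(p+1,v)$ is active. □

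**Lemma 4.2.** *The mapping $F_c$ is monotone and $1/\lambda$-Lipschitz. For $x\in\Omega$:*

1. *$\|F_c(x)\|\le2$, and $F_c(x)\in\partial f(x')$ for some $x'\in x+2\lambda B$;*
2. *$F_c(x)$ is determined by the restriction of $f$ to $x+3\lambda B$, known up to an additive constant;*
3. *$\operatorname{res}(x)=\|F_c(x)\|$.*

*Proof.* The mapping $F_c$ is the Yosida approximation of $\partial f$. It is therefore monotone and $1/\lambda$-Lipschitz, and $\|F_c(x)\|\le\operatorname{dist}(0,\partial f(x))\le2$. Taking $x'=J_{\lambda\partial f}x$ proves (1).

The point $x'$ is the unique minimizer of $f+\|\cdot-x\|^2/(2\lambda)$ on $x+3\lambda B$, which proves (2).

If $x_l=\pm r_j$ in block $j$, then $x'_l-c_l$ has the same sign as $x_l$. By Lemma 4.1(1), the $l$-th component of $F_c(x)$ has that sign or is zero. No normal vector to $\Omega$ can reduce its absolute value, which proves (3). □

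**Theorem 4.3.** *There is an absolute constant $C$ with the following property. If $n\ge2$, $0<\varepsilon\le1/50$ and $\log(1/\delta)\ge C(1+\varepsilon\sqrt n)\log(n/\varepsilon)$, then*

$$N(n,\varepsilon,\delta)\ge\frac{\min\{n,\sqrt n/\varepsilon\}}{80\log(100n)}\,\log\frac1\delta.$$

*This holds already for gradients of convex functions on one box depending on $n$, $\varepsilon$ and $\delta$.*

*Proof.* We answer the queries of a given deterministic method while keeping, for each coordinate $l$, an interval $I_l$ of possible values of $c_l$. Initially $I_l=[-r_j/2,r_j/2]$ in block $j$, and all coordinates are *open*. If $|I_l|<100n\mu_j$ at the end of a query, we fix $c_l\in I_l$ and call the coordinate *closed*.

*The adversary.* At a query $x$, process the blocks $j=1,2,\dots$ in order. In block $j$, put

$$\Delta_l=\frac{|I_l|}{12n},\qquad a_l=\max_{t\in I_l}|x_l-t|-2\Delta_l$$

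for open $l$, and $a_l=|x_l-c_l|$ for closed $l$. For open $l$ we have $\Delta_l>8\mu_j$ and $a_l\ge4\Delta_l$.

Let $l^*$ maximize $a_l$ in the block. For every open $l\ne l^*$ of the block, remove a piece of length $3\Delta_l$ from each end of $I_l$. This ensures $|x_l-c_l|\le a_{l^*}-\Delta_l$.

If $l^*$ is closed, we say that the block is *passed* and go on to the next one.

If $l^*$ is open, replace $I_{l^*}$ by its end segment of length $\Delta_{l^*}$ farthest from $x_{l^*}$. Then $x_{l^*}-c_{l^*}$ has a fixed sign and absolute value at least $a_{l^*}+\Delta_{l^*}$. We say that the query *stops* at block $j$.

*Consistency.* Consider points of $x+3\lambda B\subset2\Omega$, and note that $6\lambda\sqrt p<\mu_i$ for every $i\le p$. In a passed block $i$, each open coordinate of $|y|$ is more than $4\mu_i$ below the maximum. By Lemma 4.1(1), the contribution of this block to any $f_k$ does not depend on the open centers. If all blocks are passed, $f$ is therefore determined on the ball.

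Suppose the query stops at block $j$. By Lemma 4.1(1), every maximizer for $f_k$ with $k>j$ has a signed coordinate vector as its $j$-th block. By Lemma 4.1(2) it is not active. So $f=\max_{k\le j}f_k$ on the ball. There the functions $f_k$, $k<j$, are determined, and $f_j$ is a determined function plus or minus $c_{l^*}$.

If $j>1$, we shrink $I_{l^*}$ once more. The number $f_j(x)-\max_{k<j}f_k(x)$ is affine in $c_{l^*}$ with slope $\pm1$. On one of the two outer thirds of the current interval it has constant sign and absolute value at least $\Delta_{l^*}/6>\mu_j$. Keep that third. The difference changes by at most $6\lambda\sqrt p$ on the ball, so its sign is constant there.

In every case $f$ is now determined on the ball up to an additive constant. By Lemma 4.2(2), $F_c(x)$ is the same for all remaining $c$, and we return this value.

*Counting.* Before coordinates are closed, a query decreases $\sum_{l\text{ open}}\log|I_l|$ by at most

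$$-n\log\big(1-\tfrac1{2n}\big)+\log(36n)\le\log(100n).$$

A coordinate closes only after $\log|I_l|$ has decreased by more than

$$\log\frac{r_j}{100n\mu_j}=\log\frac1{2\cdot10^5ns}\ge\frac12\log\frac1s.$$

Suppose the method makes at most

$$\frac{pm\log(1/s)}{4\log(100n)} \tag{10}$$

queries. Then at most $pm/2$ coordinates are closed afterwards, so at least $p/2$ blocks contain an open coordinate.

Treat the output $x$ as one further query, close no more coordinates, and fix any remaining $c$. Let $v=F_c(x)$, and suppose $\|v\|\le1/25$. By Lemma 4.1(3), $(p+1,v)$ is active at the point $x'$ of Lemma 4.2. Hence all blocks were passed, and $v$ is supported on closed coordinates.

In a block $j$ with an open coordinate we have $\|(x'-c)^j\|_\infty>4\mu_j$, so $\|v^j\|_1=1$. By the Cauchy–Schwarz inequality, $\|v\|\ge(p/2)/\sqrt{pm/2}$. We have shown that

$$\operatorname{res}(x)>\frac1{25}\qquad\text{or}\qquad\operatorname{res}(x)\ge\sqrt{\frac p{2m}}. \tag{11}$$

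*Choice of parameters.* Put $p=\lceil4\varepsilon\sqrt n\rceil$ and $m=\lfloor n/p\rfloor$. Then

$$p/m\ge16\varepsilon^2,\qquad m\ge\tfrac1{10}\min\{n,\sqrt n/\varepsilon\}.$$

Define $s$ by $s^p=15n^{3/2}\delta/\varepsilon$. For a large absolute $C$, the hypothesis on $\delta$ gives $s\le(2\cdot10^5n)^{-2}$ and $p\log(1/s)\ge\frac12\log(1/\delta)$.

Embed the box in $\mathbb R^n$ by adding zero coordinates, divide all lengths by $3\sqrt n$, and divide $F_c$ by 2. The resulting box has diameter at most 1, and the mapping is bounded by 1 on it. Its Lipschitz constant is at most $3\sqrt n/(2\lambda)=\varepsilon/(10\delta)$, so (2) holds.

By (11), the residual of the output exceeds $\varepsilon$. The number (10) is at least the bound in the theorem. □

**Remark 4.1.** In [7] the mapping is defined on all of $\mathbb R^n$ but is assumed monotone only on $\Omega$. Theorem 4.3 also holds in that setting for methods that evaluate $F$ outside $\Omega$ and return a point of $\Omega$. It suffices to extend the example as $F\circ P_\Omega$.

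## 5 Conclusions

For bounded continuous monotone variational inequalities on compact convex sets, with fixed $n$ and fixed $\varepsilon\le1/50$, each halving of the continuity scale asymptotically costs a deterministic method $\min\{n,\sqrt n/\varepsilon\}$ evaluations in the worst case, up to powers of $\log n$. No choice of search direction or deterministic step-size rule avoids this cost. For fixed $\varepsilon$ and large $n$, it is well below the cutting-plane bound.

A factor of order $(\log n)^3$ remains between the two bounds. We have not estimated the additive term in Theorem 3.6, so Algorithm 3.1 is an existence result and not a practical solver. The lower bound uses boxes with very unequal sides, and we do not know whether it holds on a cube or a ball.

## References

[1] Z. Allen-Zhu. How to make the gradients small stochastically: even faster convex and nonconvex SGD, *Advances in Neural Information Processing Systems*, 31 (2018).

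[2] D. Dadush, A. Nikolov, K. Talwar and N. Tomczak-Jaegermann. Balancing vectors in any norm, *Proceedings of FOCS*, 2018.

[3] D. Davis and D. Drusvyatskiy. Complexity of finding near-stationary points of convex functions stochastically, arXiv preprint, 2018.

[4] J. Diakonikolas. Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities, *Proceedings of COLT*, 2020.

[5] R. Eldan and M. Singh. Efficient algorithms for discrepancy minimization in convex sets, *Random Structures and Algorithms*, 53 (2018).

[6] D.R. Han and H.K. Lo. Two new self-adaptive projection methods for variational inequality problems, *Computers and Mathematics with Applications*, 43 (2002) 1529-1537.

[7] H. He, H. Zhang and D. Han. An improved self-adaptive projection method for solving variational inequalities, *Advanced Modeling and Optimization*, 13, no. 2 (2011).

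[8] A.N. Iusem and B.F. Svaiter. A variant of Korpelevich's method for variational inequalities with a new search strategy, *Optimization*, 42 (1997) 309-321.

[9] G. Kornowski and O. Shamir. On the complexity of finding small subgradients in nonsmooth optimization, arXiv:2209.10346, 2022.

[10] G.M. Korpelevich. The extragradient method for finding saddle points and other problems, *Matecon*, 12 (1976) 747-756.

[11] A. Liu, R. Paes Leme and J. Schneider. Optimal contextual pricing and extensions, *Proceedings of SODA*, 2021.

[12] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms, *Random Structures and Algorithms*, 30 (2007) 307-358.

[13] P. McMullen. Inequalities between intrinsic volumes, *Monatshefte für Mathematik*, 111 (1991) 47-53.

[14] A. Nemirovski, S. Onn and U.G. Rothblum. Accuracy certificates for computational problems with convex structure, *Mathematics of Operations Research*, 35 (2010) 52-78.

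[15] A.S. Nemirovsky and D.B. Yudin. Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[16] G. Pisier. The Volume of Convex Bodies and Banach Space Geometry, Cambridge University Press, 1989.

[17] R.T. Rockafellar. Convex Analysis, Princeton University Press, 1970.

[18] R.T. Rockafellar and R.J-B Wets. Variational Analysis, Springer, 1998.

[19] C.A. Rogers. The packing of equal spheres, *Proceedings of the London Mathematical Society*, 8 (1958) 609-620.

[20] T. Rothvoss. Constructive discrepancy minimization for convex sets, *SIAM Journal on Computing*, 46 (2017) 224-234.

[21] R.A. Vitale. The Wills functional and Gaussian processes, *Annals of Probability*, 24 (1996) 2172-2178.

[22] T. Yoon and E.K. Ryu. Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm, *Proceedings of ICML*, 2021.

[23] Y. Zhang. Convergence rates of Tseng's splitting method and its acceleration schemes for monotone inclusion problem with a sum of Hölder continuous operators, arXiv:2606.22392, 2026.
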